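\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{H}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathsf K}
\newcommand{\Sb}{\mathsf S}
\newcommand{\Cb}{\mathsf C}
\newcommand{\B}{\mathrm B}
\newcommand{\Hs}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sampling from a log-concave distribution on a convex body\\ with $\tO(d^{5/3})$ first-order queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brosse, Durmus, Moulines and Pereyra showed that proximal Langevin Monte Carlo samples a smooth log-concave density on a convex body of $\R^d$ with $\tO(d^5)$ gradients and projections. Their bound is also polynomial in the aspect ratio of the body and in the inverse accuracy. Under the same assumptions, we give an algorithm that needs $\tO(d^{5/3})$ first-order queries and projections. Its dependence on the aspect ratio, the smoothness constant and the total variation error is polylogarithmic. No warm start or isotropic position is assumed, and all preprocessing queries are counted.
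\end{abstract}

\section{Introduction}

Constrained Bayesian models and volume computation both call for samples from a log-concave density restricted to a convex body. Two families of methods come with guarantees. Langevin methods, such as the Moreau--Yosida algorithm (MYULA) of \cite{DMP} analysed in \cite{BDMP}, use gradients and projections, and their cost is polynomial in the conditioning of the problem. Random walks combined with isotropic rounding depend only logarithmically on the conditioning, but the best known bound for the rounding is cubic in the dimension \cite{LPST}.

We show that first-order information allows logarithmic dependence on the conditioning together with a subquadratic number of queries. The algorithm never estimates the covariance of the target. It builds an ellipsoid inside the body, in whose norm the target has second moment $\tO(d^{4/3})$. It uses only polylogarithmically many samples to do so.

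Section~\ref{s:alg} outlines the algorithm, states the main theorem and discusses earlier work. Section~\ref{s:round} constructs a first ellipsoid without samples. Section~\ref{s:conv} presents the sampler and uses it to enlarge this ellipsoid. The proofs are collected in Section~\ref{s:proofs}.

\section{The algorithm}\label{s:alg}

\subsection{Presentation}

The target is $\pi\propto e^{-f}\mathbf 1_\K$, where $\K\subset\R^d$ is a convex body. We keep the two assumptions of the main theorem of \cite{BDMP}.

\begin{assumption}\label{H1}
$f:\R^d\to\R$ is convex and differentiable, and $\nabla f$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}\label{H2}
$\B(0,r)\subset\K\subset\B(0,R)$.
\end{assumption}

The constants $L_f,r,R$ are known. A \emph{query} at $x$ returns $f(x)$, $\nabla f(x)$ and the projection of $x$ onto $\K$. For an accuracy $\varepsilon\in(0,1)$, put
\[
\omega=2R|\nabla f(0)|+L_fR^2,\qquad \Lambda=2+\log\frac{d(1+\omega)R}{r\varepsilon}.
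\]
The number $\omega$ bounds the oscillation of $f$ on $\K$.

The letter $C$ denotes large universal constants. We write $u\lesssim v$, or $u=\tO(v)$, if $u\le C\Lambda^Cv$. A quantity is \emph{negligible} if it can be made smaller than $e^{-C\Lambda}$, for any prescribed $C$, by adjusting the constants of the algorithm. Throughout, $g$ is a standard Gaussian vector. For matrices, $\ip AB=\tr(A^\top B)$, and $\|A\|$ is the operator norm.

We first restrict to a level set. The centre of gravity method \cite{Bub} finds, with $O(d\Lambda)$ queries, a point $x^\star\in\K$ with $f(x^\star)\le\min_\K f+1$. Add a constant to $f$ so that $f(x^\star)=1$; then $f\ge0$ on $\K$. Set
\[
G=Cd\Lambda,\qquad \Sb=\{x\in\K:f(x)\le G\},\qquad \pi_\Sb=\pi(\cdot\mid\Sb).
\]
One query either shows that a point is in $\Sb$ or separates it from $\Sb$.

\begin{lemma}\label{l:level}
The mass $\pi(\Sb^c)$ is negligible, and $\Sb$ contains a known ball of radius $r\min(1,d/\omega)$.
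\end{lemma}
\begin{proof}
Let $f_0=f-\min_\K f$. The homothety of ratio $1/2$ about a minimiser gives $\int_\K e^{-f_0/2}\le2^d\int_\K e^{-f_0}$. Hence $\pi(\Sb^c)\le2^de^{-(G-1)/2}$. By convexity, $\Sb\supset x^\star+\min(1,d/\omega)(\K-x^\star)$.
\end{proof}

After a translation and a dilation we may assume $\B(0,e^{-C\Lambda})\subset\Sb\subset\B(0,1)$. A \emph{frame} is a pair $(c,M)$ with $M\succeq e^{-C\Lambda}I$ and $c+M^{1/2}\B(0,1/2)\subset\Sb$. Write $|x|_M^2=x^\top M^{-1}x$, and define for $L\ge1$
\begin{equation}\label{e:mu}
\mu_{c,M,L}(dx)\propto\exp\bigl(-|x-c|_M^2/(2L^2)\bigr)\,\pi_\Sb(dx).
\end{equation}

The algorithm has three stages, each of cost $\tO(d^{5/3})$.
\begin{enumerate}
\item Shrink a Gaussian until it fits in $\Sb$. This gives a frame in which $\Sb$ is covered by $\exp(\tO(d^{2/3}))$ sets of diameter $\tO(d^{2/3})$.
\item Enlarge the frame along long directions, found by perturbing samples from \eqref{e:mu} and projecting them. At the end, $\pi_\Sb$ has second moment $\tO(d^{4/3})$.
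\item Sample from \eqref{e:mu} with $L=\tO(d^{2/3})$, and remove the Gaussian factor by rejection.
\end{enumerate}
Samples from \eqref{e:mu} come from a particle that bounces on a Moreau--Yosida penalty. Each costs $\tO(dL)$ queries.

\subsection{Context and contributions}

\begin{theorem}\label{t:main}
Assume H\ref{H1} and H\ref{H2}, and let $\varepsilon\in(0,1)$. There is an algorithm whose output $X\in\K$ satisfies $\|\operatorname{Law}(X)-\pi\|_{\rm TV}\le\varepsilon$, and whose expected number of queries is at most
\[
C\Lambda^C\min\Bigl\{d^{5/3},\ (d+\omega)\frac Rr\Bigr\}.
\]
\end{theorem}

The first bound is the main result. It follows from Propositions~\ref{p:cover}, \ref{p:sampler} and~\ref{p:enlarge}. The second is a by-product of Proposition~\ref{p:sampler}. When all parameters other than $d$ are fixed, as in \cite{BDMP}, it equals $\tO(d)$.

Theorem~\ref{t:main} concerns a new algorithm, and does not improve the analysis of MYULA itself. Unlike MYULA, the algorithm uses values of $f$ as well as gradients; for the uniform distribution it uses projections only. We count queries to exact oracles and make no claim about arithmetic cost. The first stage uses query points specified to $\tO(d^{2/3})$ digits.

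Projected Langevin Monte Carlo was analysed in \cite{BEL,Leh}, and penalised schemes in \cite{BDMP,GHZ,YZY}. These bounds are polynomial in $1/\varepsilon$ and in the parameters of the body.

Bounds that are logarithmic in the conditioning go through isotropic rounding, with the weaker oracle that returns only values and membership. The cost of rounding was reduced to $\tO(d^{7/2})$ in \cite{JLLV}, and then to $\tO(d^3)$ by Liu, Peng, Stepin and Tang \cite{LPST}, who also proved a matching lower bound. Once the target is isotropic, Kook and Vempala \cite{KV} sample from a cold start with $\tO(d^{5/2})$ such queries. A gradient or a normal vector can be approximated with $\tO(d)$ value queries. Even if the cubic bound is divided by this factor, it remains quadratic. We know of no published subquadratic bound for arbitrarily conditioned targets.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|c|}
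\hline
 & oracle & $d$ & $\varepsilon$ & $R/r$\\\hline
MYULA \cite{BDMP} & gradient, projection & $d^5$ & $\varepsilon^{-6}$ & $(R/r)^4$\\
\cite{LPST} with \cite{KV} & value, membership & $d^3$ & polylog & polylog\\
Theorem~\ref{t:main}, first bound & value, gradient, projection & $d^{5/3}$ & polylog & polylog\\
Theorem~\ref{t:main}, second bound & value, gradient, projection & $d$ & polylog & $R/r$\\\hline
\end{tabular}
\caption{Dependence of the number of queries from a cold start, up to logarithms.}
\end{table}

Several ideas below are borrowed. Reflected kinetic dynamics were analysed from a warm start in \cite{EL,LPST}, and our jump rate is that of the bouncy particle sampler \cite{BVD}. Our entropy argument adapts the optimal transport corrector of Lu \cite{Lu}, with a Gaussian inequality used in \cite{MSWW}; see also \cite{MW,LL}. The first stage is a form of Shor's space dilation \cite{Sho}, with centres chosen by exponential weights. Lemma~\ref{l:mono} combines the positivity behind Hu's correlation inequality \cite{Hu} with the polynomial method for Pisier's $K$-convexity bound \cite{Pis}; related mean width estimates appear in \cite{Biz,PP}. Choosing a scale by the pigeonhole principle is standard in quantitative differentiation \cite{Che}. Growing an inner ellipsoid from samples is the strategy of \cite{JLLV}. The main new tools are the curvature estimator of Proposition~\ref{p:zoom} and the enlargement of Proposition~\ref{p:enlarge}.

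\section{Rounding without samples}\label{s:round}

For a convex function $\phi$, let $\phi_\sigma(x)=\E\phi(x+\sqrt\sigma g)$ and
\[
\Hs\phi=\nabla^2\phi_1(0)=\E[\nabla\phi(g)g^\top]\succeq0.
\]
If $N$ is the gauge of a convex body, then $\tr\Hs N=\E N(g)$. When a Gaussian does not fit in the body, we shrink it along $\Hs N$. The next lemma will show that this rarely shrinks long directions. It requires no symmetry.

\begin{lemma}\label{l:mono}
Let $\phi,\varphi$ be convex functions whose Lipschitz constants have product at most $e^m$, where $m\ge1$ is an integer. If $\ip{\nabla\phi(x)}{\nabla\varphi(y)}\le1$ for almost all $x,y$, then
\[
\ip{\Hs\phi}{\Hs\varphi}\le Cm^2\bigl(2-\ip{\E\nabla\phi(g)}{\E\nabla\varphi(g)}\bigr).
\]
\end{lemma}
\begin{proof}See Section~\ref{ss:mono}.\end{proof}

Estimating $\Hs N$ by averaging $\nabla N(g)g^\top$ takes about $d^2$ samples for a cube. Instead, we draw a point in proportion to the curvature of $N$ and magnify $N$ around it, at one of $b$ scales chosen at random. At most scales the Hessian is nearly a scalar multiple of a fixed matrix, which makes it cheaper to estimate. Fix
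\[
b=\lceil C\Lambda^Cd^{2/3}\rceil .
\]

\begin{proposition}\label{p:zoom}
Let $N$ be the gauge of a convex body that lies between $\B(0,e^{-C\Lambda})$ and $\B(0,e^{C\Lambda})$ and has a separation oracle. Let $H=\Hs N/\E N(g)$. For each power of two $m\le d$, one can draw a matrix $0\preceq A_m\preceq I$ with $\tO(mb)$ queries, in such a way that
\begin{enumerate}
\item[a)] $m^{-1}\ip B{\E A_m}\lesssim\ip BH+\|B\|\,d/b^2$ for all $B\succeq0$;
\item[b)] $\sum_m m^{-1}\E\tr A_m\gtrsim1$.
\end{enumerate}
The hidden powers of $\Lambda$ do not depend on the power of $\Lambda$ in $b$.
\end{proposition}
\begin{proof}See Section~\ref{ss:zoom}.\end{proof}

The first stage maintains a matrix $Q_k$ and a log-concave probability $\nu$. Initially $Q_0=I$ and $\nu$ is uniform on $\B(0,1)$. Let $q=\lceil C\Lambda\rceil$, and let $\delta>0$ be negligible. Iteration $k$ has four steps.
\begin{enumerate}
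\item While the barycentre of $\nu$ is outside $\Sb$, restrict $\nu$ to a half-space that contains $\Sb$ and has the barycentre on its boundary. Let $c_k$ be half the resulting barycentre. Put $J_k=Q_k^{-1}+\delta I$, and let $N_k$ be the gauge of $J_k^{-1/2}(\Sb-c_k)$.
\item If $N_k(g)\le1$ for $q$ independent draws of $g$, stop and return $(c_k,Q_k^{-1})$.
\item For a fresh $g$, compute $p_k$ in the polar body $(\Sb-c_k)^\circ$ that approximates $J_k^{-1/2}\nabla N_k(g)$, as in Section~\ref{ss:tools}. Put $\ell_k(z)=1-\ip{p_k}{z-c_k}$. If $\nu(\ell_k<0)\ge1/10$, restrict $\nu$ to $\{\ell_k\ge0\}$. Otherwise multiply $\nu$ by $e^{\ell_k/b}$. Normalise $\nu$.
\item Select each power of two $m\le d$ with probability $1/(2bm)$, and none otherwise. If $m$ is selected, draw $A_m$ for $N_k$ and set $Q_{k+1}=Q_k+q^{-1}J_k^{-1/2}A_mJ_k^{-1/2}$. Otherwise set $Q_{k+1}=Q_k$.
\end{enumerate}

The \emph{width} of a set $\mathsf T$ is $\E\sup_{z\in\mathsf T}\ip gz$.

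\begin{proposition}\label{p:cover}
There is a known $\kappa$, with $1\le\kappa\lesssim d^{2/3}$, for which the following holds. The first stage, truncated after $\tO(db)$ iterations, makes $\tO(d^{5/3})$ queries in expectation. Except with negligible probability, it returns a frame $(c,M)$ such that $c+M^{1/2}\B(0,1)\subset\Sb$ and
\begin{equation}\label{e:cover}
\begin{gathered}
M^{-1/2}\Sb\text{ is a union of at most }e^\kappa\text{ sets,}\\
\text{each of diameter at most }\kappa\text{ and width at most }\kappa^{3/2}.
\end{gathered}
\end{equation}
\end{proposition}
\begin{proof}See Section~\ref{ss:cover}.\end{proof}

Linear contractions decrease diameters and widths, so \eqref{e:cover} remains true when $M$ increases.

\section{Sampling and enlargement of the frame}\label{s:conv}

\subsection{A sampler from a cold start}\label{ss:dyn}

Given a frame and $L\ge1$, use coordinates in which $c=0$ and $M=I$. Put $f_L(x)=f(x)+|x|^2/(2L^2)$ and
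\[
\Cb=\{X=(x,t):x\in\Sb,\ f_L(x)\le Gt,\ t\le4\},\qquad o=(0,2).
\]
Then $\B(o,1/2)\subset\Cb\subset\B(o,CL\sqrt G)$. For $\lambda>0$ define
\[
V_1=\frac{\operatorname{dist}(x,\K)^2+(f(x)-G)_+^2+(f_L(x)-Gt)_+^2}{2\lambda},\qquad V_2=\frac{(t-4)_+^2}{2\lambda}.
\]
The distance is taken in the original coordinates. Thus the first term is the Moreau--Yosida envelope used by MYULA, and one query gives $\nabla V_1$.

A particle at $X$ with velocity $v$ moves with constant acceleration $(0,-G)$. For $i=1,2$, at rate $\ip v{\nabla V_i(X)}_+$, the component of $v$ along $n_i=\nabla V_i/|\nabla V_i|$ is replaced by $-\varrho$. Here $\varrho$ is independent and has density $ue^{-u^2/2}$ on $\R_+$.

A \emph{run} draws a standard Gaussian velocity and follows this process for an independent exponential time of mean $T=CL$. It then replaces $X$ by $o+(X-o)/(1+\delta)$, and fails if this point is outside $\Cb$. The number $\delta$ is negligible, and $\lambda=e^{-C\Lambda}$ is chosen much smaller still. The sampler starts uniformly in $\B(o,1/2)$, performs $\lceil C\Lambda\rceil$ runs and returns $x$. After a failure it returns $c$.

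\begin{proposition}\label{p:sampler}
For every frame and every $L\in[1,e^{C\Lambda}]$, the sampler makes $\tO(dL)$ queries in expectation. Its output is within negligible total variation distance of $\mu_{c,M,L}$.
\end{proposition}
\begin{proof}See Section~\ref{ss:sampler}.\end{proof}

\subsection{Enlarging the frame}

Start with the frame of Proposition~\ref{p:cover} and with $\tau=1$. Set
\[
n=\lceil C\Lambda\kappa\rceil,\qquad s=C\Lambda^3\sqrt n,\qquad L=C\Lambda s\sqrt\kappa\lesssim d^{2/3}.
\]
To \emph{insert} a pair $y,y'\in\Sb$ with weight $\alpha$, update
\[
M\leftarrow M+\alpha^2(y-y')(y-y')^\top,\qquad c\leftarrow\frac{\tau c+\alpha(y+y')}{\tau+2\alpha},\qquad \tau\leftarrow\tau+2\alpha.
\]
This preserves the inclusion $M^{1/2}\B(0,1)\subset\tau(\Sb-c)$. Indeed, the new ellipsoid lies in the sum of the old one and the segment with endpoints $\pm\alpha(y-y')$, and this segment lies in $2\alpha(\Sb-(y+y')/2)$.

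To \emph{enlarge at} $x\in\Sb$, let $z(g)$ be the projection of $x+sM^{1/2}g$ onto $2(\Sb-\Sb)$ in the norm $|\cdot|_M$. Compute $n$ independent differences $z(g_i)-z(g_i')=4(y_i-y_i')$, with $y_i,y_i'\in\Sb$. Then insert these pairs with weight $4/(s\sqrt n)$. Each projection is a convex program on $\Sb\times\Sb$. The centre of gravity method returns a feasible solution with negligible error after $O(d\Lambda)$ queries.

A \emph{round} fixes $\mu=\mu_{c,M,L}$ for the frame at its start. It performs $2\lceil C\Lambda^2\rceil$ successive enlargements at independent samples of $\mu$. It then draws one more sample $x$ and inserts $x$ and the current centre with weight $1/(s\sqrt n)$. The second stage consists of $\lceil C\Lambda\rceil$ rounds.

\begin{proposition}\label{p:enlarge}
The second stage makes $\tO(d^{5/3})$ queries in expectation. Except with negligible probability, it returns a frame such that $\int|x-c|_M^2\,\pi_\Sb(dx)\le4L^2$.
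\end{proposition}
\begin{proof}See Section~\ref{ss:enlarge}.\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Tools}\label{ss:tools}

We use Gaussian concentration, Sudakov's inequality and the following facts about a log-concave vector $X$; see \cite{AGM}. A half-space containing $\E X$ has probability at least $1/e$. In dimension one, the density is at most the inverse of the standard deviation. A seminorm of $X$ exceeds $Cu$ times its mean with probability at most $e^{-u}$, for $u\ge1$. The last fact comes from Borell's lemma, which also gives, for every even convex function $F$,
\begin{equation}\label{e:borell}
\P(F(g)>x)\le\bigl(2\,\P(F(\lambda g)>x)\bigr)^{\lambda/2},\qquad\lambda\ge1.
\end{equation}
We also use Klartag's bounds \cite{Kla}. If $X\in\R^i$ is log-concave with covariance $\Sigma$, its density is at most $(C\log2i)^{i/2}(\det\Sigma)^{-1/2}$, and every Lipschitz function $\phi$ satisfies
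\begin{equation}\label{e:kls}
\operatorname{Var}\phi(X)\le C\log(2i)\,\E[\nabla\phi(X)^\top\Sigma\nabla\phi(X)].
\end{equation}

Let $N$ be the gauge of a body with a separation oracle, and suppose that $N(y)$ lies in a known interval of length $\ell$. With $O(\log(2+\ell/\eta))$ queries, bisection gives $N(y)$ within $\eta$. It also gives a vector $p$ in the polar body with $\ip py\ge N(y)-\eta$, which is an $\eta$-subgradient at $y$. If $p$ is an $\eta$-subgradient of a convex function $\psi$ at $g$, then for unit vectors $e$ and $0<h\le1$,
\begin{equation}\label{e:sub}
|\ip{p-\nabla\psi(g)}e|\le h^{-1}\bigl(\psi(g+he)+\psi(g-he)-2\psi(g)+2\eta\bigr).
\end{equation}
The right side has mean at most $Ch\|\psi(g)\|_{L^2}+2\eta/h$. Thus $O(\Lambda)$ queries give $\nabla N_k(g)$ with negligible error, outside an event of negligible probability.

\subsection{Proof of Lemma~\ref{l:mono}}\label{ss:mono}

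Let $\xi(\rho)=\E\ip{\nabla\phi(g)}{\nabla\varphi(g')}$, where $g,g'$ have correlation $\rho$. Expanding in Hermite polynomials gives $\xi(\rho)=\sum_j\xi_j\rho^j$, with
\[
\textstyle\sum_j|\xi_j|\le e^m,\qquad\xi_0=\ip{\E\nabla\phi(g)}{\E\nabla\varphi(g)},\qquad\xi_1=\ip{\Hs\phi}{\Hs\varphi}.
\]
Let $W$ be a Brownian motion and $0\le\rho<1$. Then $\xi(\rho)=\E\ip{\nabla\phi_{1-\rho}(W_\rho)}{\nabla\varphi_{1-\rho}(W_\rho)}$. By It\^o's formula and convexity,
\[
\xi'(\rho)=\E\ip{\nabla^2\phi_{1-\rho}(W_\rho)}{\nabla^2\varphi_{1-\rho}(W_\rho)}\ge0.
\]
Hence $0\le\xi-\xi_0\le1-\xi_0$ on $[0,1/2]$. On this interval, the terms of degree greater than $2m$ sum to at most $1$ in absolute value. Markov's inequality for polynomials gives $\xi_1\le16m^2(2-\xi_0)$.\qed

\subsection{Proof of Proposition~\ref{p:zoom}}\label{ss:zoom}

Steps 1--4 use exact values and gradients of $N$, and Step 5 removes this assumption. Write $\bar N=\E N(g)$ and
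\[
D_z(v)=N(z+v)+N(z-v)-2N(z).
\]
The function $D_z$ is nonnegative, even and convex. For independent standard Gaussians $z,g$,
\begin{equation}\label{e:meanD}
\E D_z(tg)=2(\sqrt{1+t^2}-1)\bar N .
\end{equation}
This is at most $t^2\bar N$, and at least $t^2\bar N/2$ if $t\le1$.

\paragraph{Step 1: choice of a point and a scale.}
Put $(z_\alpha,u_\alpha)=(z\cos\alpha+u\sin\alpha,\,u\cos\alpha-z\sin\alpha)$ and
\[
w_\alpha(z,u)=N(z_\alpha)+N(z_{-\alpha})-2\cos\alpha\,N(z).
\]
For $\alpha<\pi/2$, homogeneity gives $w_\alpha=\cos\alpha\,D_z(u\tan\alpha)\ge0$. Direct expansion shows that
\begin{equation}\label{e:refine}
w_{2\alpha}(z,u)=w_\alpha(z_\alpha,u_\alpha)+w_\alpha(z_{-\alpha},u_{-\alpha})+2\cos\alpha\,w_\alpha(z,u).
\end{equation}
Suppose that $(z,u)$ has the standard Gaussian law weighted by $w_{2\alpha}$. Select a term of \eqref{e:refine} in proportion to its value, and move to its argument. By rotation invariance, the new pair has the Gaussian law weighted by $w_\alpha$.

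Start with the weight $w_{\pi/2}=N(u)+N(-u)$. Since it is a norm, this law can be sampled with negligible error from $\tO(1)$ draws: estimate $\bar N$ within a constant factor, and use rejection with a bound of order $\Lambda\bar N$. Draw $j$ uniformly in $\{1,\dots,b\}$ and make $j$ moves. Set $t=\tan(2^{-j-1}\pi)$ and $D=D_z(tu)$. By \eqref{e:meanD}, every $\Psi\ge0$ satisfies
\begin{equation}\label{e:bias}
\E[\Psi(z)/D\mid j]\le\frac{2\,\E\Psi(g)}{t^2\bar N}.
\end{equation}

\paragraph{Step 2: the magnified function.}
Fix a negligible $\delta$. Then choose successively $p=C\Lambda$, $\lambda_1=\lceil C\Lambda\rceil$ and $\lambda_2=C\Lambda^2$. Put $\Theta=20\lambda_1^3\lambda_2^2$, $\tau=\lambda_1t$ and
\[
\psi(v)=\frac{N(z+\tau v)-N(z)-\tau\ip{\nabla N(z)}v}D,\qquad F(v)=\psi(v)+\psi(-v)=\frac{D_z(\tau v)}D.
\]
The function $\psi$ is convex and nonnegative, and $\psi(0)=0$. Write $\E',\P'$ for expectation and probability given $(j,z,u)$. By \eqref{e:bias} and homogeneity,
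\begin{equation}\label{e:meanH}
\E\,\Hs\psi\preceq2\lambda_1^2H,\qquad \E F(\lambda_2g)\le2\lambda_1^2\lambda_2^2.
\end{equation}

Evaluate $F(\lambda_2g)$ at $\lambda_1$ independent points. Continue if all values are at most $\Theta$. Return $A_m=0$ if one exceeds $2\Theta$. Either decision is allowed in between. By \eqref{e:meanH}, we continue with probability at least $9/10$. We claim that if we continue, then except on an event of negligible probability,
\begin{equation}\label{e:good}
\E'F(g)\ge1/10,\qquad(\E'F(2g)^p)^{1/p}\le3\Theta.
\end{equation}

For the first inequality, let $a(z)=\E' D_z(\tau g)$. By \eqref{e:borell}, $\P'(D_z(tg)>x)\le(2a(z)/x)^{\lambda_1/2}$. Thus the event $\{D_z(tg)>10a(z)\}$ contributes at most $C5^{-\lambda_1/2}a(z)$ to $\E'D_z(tg)$. With \eqref{e:meanD}, this gives $\P(D>10a(z))\le C\lambda_1^25^{-\lambda_1/2}$.

For the second, the test and \eqref{e:meanH} allow us to assume $\P'(F(\lambda_2g)>2\Theta)\le1/10$ and $\E'F(\lambda_2g)\le e^{\lambda_1}$. For $x\ge2\Theta$, \eqref{e:borell} then gives
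\[
\P'(F(2g)>x)\le\min(1/5,\,2e^{\lambda_1}/x)^{\lambda_2/4}.
\]
Integrating proves the claim when $\lambda_2\ge Cp\lambda_1$.

\paragraph{Step 3: covariance of the gradient.}
Let $W$ be a Brownian motion. For $\sigma\in[\delta,1]$, put $H_\sigma=\nabla^2\psi_\sigma(W_{1-\sigma})$ and $h_\sigma=\tr H_\sigma$. These are martingales as $\sigma$ decreases, and $H_1=\Hs\psi$. On positive semidefinite matrices, $\Gamma(X)=\|X\|_F^2/\tr X$ is convex and homogeneous, and $0\le\Gamma\le\tr$. Consequently
\begin{equation}\label{e:defect}
\E'\frac{\|H_\sigma-h_\sigma H_1/h_1\|_F^2}{h_\sigma}=\E'\Gamma(H_\sigma)-\Gamma(H_1)\le\E'\Gamma(H_\delta)-\Gamma(H_1)=:\mathfrak d.
\end{equation}

We first bound $\E\mathfrak d$. By Jensen's inequality, $\mathsf G(\sigma)=\E\Gamma(\nabla^2N_\sigma(W_{1-\sigma}))$ is nonincreasing, with values in $[0,\bar N]$. Let $\sigma_j=\tau^2/(1+\tau^2)$. By \eqref{e:bias} and homogeneity of $N$,
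\[
\E[\mathfrak d\mid j]\le2\lambda_1^2\bigl(\mathsf G(\delta\sigma_j)-\mathsf G(\sigma_j)\bigr)/\bar N.
\]
Each point lies in at most $C\Lambda$ of the intervals $[\delta\sigma_j,\sigma_j]$. Averaging over $j$ gives $\E\mathfrak d\lesssim1/b$.

Now assume \eqref{e:good}. Then $h_1=\E'\ip{\nabla\psi(g)}g\ge\E'\psi(g)\ge1/20$. Gaussian integration by parts and convexity give
\[
\sigma h_\sigma\le\E'[\psi(W_{1-\sigma}+2\sqrt\sigma g)\mid W].
\]
The argument of $\psi$ has covariance at most $4I$, so $\sigma h_\sigma$ has $L^p$ norm at most $3\Theta$. Thus $h_\sigma\le9\Theta/\sigma$, outside an event whose contribution to $\E'h_\sigma^2$ is negligible. It\^o's formula gives
\[
\nabla\psi(W_1)-\E'\nabla\psi(W_1)=\frac{H_1}{h_1}\int_0^{1-\delta}h_{1-v}\,dW_v+\int_0^{1-\delta}\Bigl(H_{1-v}-h_{1-v}\frac{H_1}{h_1}\Bigr)dW_v+\mathsf e,
\]
where $\mathsf e=\nabla\psi(W_1)-\nabla\psi_\delta(W_{1-\delta})$.

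The first term has covariance at most $C\Lambda\Theta H_1^2$. By \eqref{e:defect}, the second has mean square at most $C\Lambda\Theta\mathfrak d$, up to a negligible error. For the third, the Gaussian $L^1$ Poincar\'e inequality and $\|\nabla^2\psi\|_F\le\tr\nabla^2\psi$ give $\E'|\mathsf e|\le C\sqrt\delta\,h_1$. Also $|\partial_i\psi(g)|\le\psi(g+e_i)+\psi(g-e_i)$, so $\nabla\psi(g)$ has $L^8$ norm at most $C\sqrt d\,\Theta$. By interpolation, $\E'|\mathsf e|^2$ is negligible.

Let $\chi(g)=(\nabla\psi(g)-\nabla\psi(-g))/2$. The odd part of $\nabla\psi$ has smaller covariance than $\nabla\psi$, so
\begin{equation}\label{e:cov}
\E'\chi\chi^\top\preceq\Lambda^CH_1^2+\mathcal R,\qquad\mathcal R\succeq0,\qquad\E\tr\mathcal R\lesssim1/b.
\end{equation}
We set $\mathcal R=0$ when \eqref{e:good} fails, and absorb negligible multiples of $I$ into $\mathcal R$.

\paragraph{Step 4: the estimator.}
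Draw $n=mb$ independent vectors $g_i$, and write $\chi_i=\chi(g_i)$. With $\Upsilon(x)=x/(1+x)$, define
\[
Y=\frac1n\sum_i\chi_ig_i^\top,\qquad
Z=\begin{cases}n^{-1}\sum_i\chi_i\chi_i^\top,&n\le d,\\ YY^\top,&n>d,\end{cases}
\qquad A_m=\Upsilon(m^2Z).
\]

We have $\E'Y=H_1$ and $\E'YY^\top\preceq H_1^2+n^{-1}\E'[|g|^2\chi\chi^\top]$. Truncating $|g|^2$ at $Cd\Lambda$ and using \eqref{e:cov}, we get in both cases
\[
m^2\E'Z\preceq X_1+X_2,\qquad X_1=\Lambda^Cm^2H_1^2,\qquad X_2=\Lambda^C(md/b)\mathcal R.
\]
The function $\Upsilon$ is operator monotone and operator concave, so $\E'A_m\preceq\Upsilon(X_1+X_2)$. Moreover $\Upsilon(X_1)\preceq X_1^{1/2}$, and $\Upsilon(X_1+X_2)-\Upsilon(X_1)$ is positive semidefinite with trace at most $\tr X_2$. Therefore
\[
m^{-1}\ip B{\E'A_m}\lesssim\ip B{H_1}+\|B\|(d/b)\tr\mathcal R .
\]
Part a) follows from \eqref{e:meanH} and \eqref{e:cov}.

For b), note that Steps 1--3 do not depend on $m$. With probability at least $1/2$, we continue, \eqref{e:good} holds, and $\tr\mathcal R\lesssim1/b$. Work on this event. Since $h_1\ge1/20$, there is a power of two $m$ for which the $m$th largest eigenvalue $\beta$ of $H_1$ is at least $1/(Cm\Lambda)$. Let $P$ project onto the top $m$ eigenvectors, and invert $H_1$ on the range of $P$. By \eqref{e:cov} and the choice of $b$,
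\[
\E'\|H_1^{-1}PYP-P\|_F^2\le\frac1n\E'\bigl[|H_1^{-1}P\chi|^2|Pg|^2\bigr]\le\frac{\Lambda^Cm}n\Bigl(m+\frac{m^2}b\Bigr)\le\frac m{80}.
\]
Hence, with conditional probability at least $9/10$, the matrix $YP$ has at least $m/2$ singular values that are at least $\beta/2$. Also $n^{-1}\sum_iPg_ig_i^\top P\preceq4P$, except with negligible probability. This implies $Z\succeq YPY^\top/4$ in both cases. Then $\tr A_m\ge(m/2)\Upsilon(m^2\beta^2/16)\gtrsim m$, which proves b).

\paragraph{Step 5: queries.}
Let $\eta$ be negligible. Consider a move from a pair of weight $w=w_{2\alpha}$, and suppose that $N(z)$ and $N(z_{\pm2\alpha})$ are known within $\eta w$. Each term of \eqref{e:refine} lies in $[0,w]$, so $N(z_{\pm\alpha})$ are known within $Cw$. With $O(\Lambda)$ queries, refine all five values to accuracy $\eta^2w$. Except with probability $C\eta$, the resulting move agrees with the exact one and has weight at least $\eta w$. By induction, Step 1 costs $\tO(b)$ queries and ends with $D\ge e^{-Cb\Lambda}$, outside a negligible event.

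Next compute $N(z)$ within $\eta D$, and an $\eta D$-subgradient $p_0$ at $z$. This costs $\tO(b)$ queries. Put $y=z+\tau v$. Since $N-\ip{p_0}\cdot$ is nonnegative at $z\pm\tau v$,
\[
0\le N(y)-\ip{p_0}y\le D\,(F(v)+2\eta).
\]
Thus $O(\Lambda)$ queries either show that $F(v)>e^{C\Lambda}$, or give $F(v)$ and subgradients at $z\pm\tau v$ with negligible error on the scale of $\psi$. This suffices for the test in Step 2. By \eqref{e:good} and \eqref{e:sub}, it also gives each $\chi_i$, hence $A_m$, with negligible error outside a negligible event. The total is $\tO(mb)$ queries; we return $0$ if this budget is exceeded. Negligible errors do not affect a) or b).\qed

\subsection{Proof of Proposition~\ref{p:cover}}\label{ss:cover}

Allow $n=\lceil\Lambda^Cdb\rceil$ iterations, and freeze the state when the algorithm stops. Sums over $k$ run over completed iterations. Let $\E_k$ denote expectation given the past up to step 2 of iteration $k$.

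The centre $c_k$ is the midpoint of $0$ and a point of $\Sb$, so $\B(c_k,e^{-C\Lambda})\subset\Sb$. Also $I\preceq Q_k\preceq(1+n/\delta)I$. Hence Proposition~\ref{p:zoom} applies to $N_k$. If $\E N_k(g)\le1/(C\Lambda)$, step 2 stops except with negligible probability, and we may assume that it always does.

\paragraph{Step 1: termination.}
Since $J_k^{-1/2}Q_k^{-1}J_k^{-1/2}=I-\delta J_k^{-1}$, an update increases $\log\det Q_k$ by at least $\ip{I-\delta J_k^{-1}}{A_m}/(2q)$. We have $\delta J_k^{-1}\preceq I$, and
\[
\ip{\delta J_k^{-1}}{\Hs N_k}\le\sqrt{\delta d}\,\sup\{|p|:p\in(\Sb-c_k)^\circ\}
\]
is negligible. By both parts of Proposition~\ref{p:zoom} and the choice of $b$, the increments of $\log\det Q_k$ have conditional mean $\gtrsim1/b$. They lie in $[0,d]$, and their sum is at most $Cd\Lambda$. For a variable $U\in[0,1]$,
\begin{equation}\label{e:chern}
\E_ke^{-U}\le e^{-\E_kU/2}.
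\end{equation}
Applied to the increments divided by $d$, this shows that the algorithm stops before iteration $n$, except with negligible probability.

Outside another negligible event, $\P(N_k(g)\le1)\ge9/10$ when it stops. Every half-space containing $\{N_k\le1\}$ then has Gaussian mass at least $9/10$, so it contains $\B(0,1)$. Since $J_k\succeq Q_k^{-1}$, the stated inclusion follows.

\paragraph{Step 2: the centres.}
Call a restriction of $\nu$ a \emph{cut}, and a multiplication a \emph{tilt}. A cut keeps all of $\Sb$ and at most $9/10$ of the mass.

The function $\ell_k$ is nonnegative on $\Sb$, and its mean under $\nu$ is $2-\ell_k(0)\le2$. Before a tilt, $\nu(0\le\ell_k\le2)\ge1/e-1/10$, so $\ell_k$ has standard deviation at most $8$. A tilt therefore multiplies the mass by at most $e^{C/b}$.

For $z\in\Sb$, the unnormalised final measure gives $(z+\Sb)/2$ a mass at least $\exp(-Cd\Lambda+\sum_{\rm tilts}\ell_k(z)/(2b))$. Hence
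\begin{equation}\label{e:regret}
\#\{\text{cuts}\}+b^{-1}\sum_{\rm tilts}\ell_k(z)\le C(d\Lambda+n/b)\lesssim d\qquad\text{for all }z\in\Sb.
\end{equation}
This bounds the total length of the loops in step 1 of the algorithm. The rest of an iteration costs $\tO(1)$ queries in expectation, which proves the cost bound.

Let $U_k(z)=\min(1,\ell_k(z)/b)$. These functions are $e^{C\Lambda}$-Lipschitz. Combine \eqref{e:regret} and \eqref{e:chern} with a union bound over a net of $e^{Cd\Lambda}$ points. Except with negligible probability,
\begin{equation}\label{e:slack}
\sum_k\E_kU_k(z)\lesssim d\qquad\text{for all }z\in\Sb.
\end{equation}

\paragraph{Step 3: concentration.}
Let $\bar Q_k=I+\sum_{i<k}\E_i(Q_{i+1}-Q_i)$ and $\Psi_k=\tr(\bar Q_k^{-1}Q_k)^q$. Put
\[
a=Q_k^{-1/2}(Q_{k+1}-Q_k)Q_k^{-1/2}\preceq I/q,\qquad\bar a=\E_ka,\qquad X=Q_k^{1/2}\bar Q_{k+1}^{-1}Q_k^{1/2}.
\]
The Lieb--Thirring trace inequality gives
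\[
\E_k\Psi_{k+1}\le\E_k\tr[X^q(I+a)^q]\le\tr X^q+2q\tr(X^q\bar a).
\]
Convexity of $Y\mapsto\tr Y^{-q}$ gives
\[
\Psi_k=\tr(X^{-1}-\bar a)^{-q}\ge\tr X^q+q\tr(X^{q+1}\bar a).
\]
Since $2x^q-x^{q+1}\le2^{q+1}$ for $x\ge0$, we obtain $\E\Psi_n\le d+2^{q+1}dn$. By Markov's inequality, $Q_n\preceq4\bar Q_n$ except with negligible probability. From now on, fix a realisation on which the conclusions of Steps 1--3 hold.

\paragraph{Step 4: local widths.}
Let $s=d^{1/3}$, $w\in\Sb$ and $\theta\sim\mathcal N(0,Q_n)$. Define
\[
z(\theta)=\arg\max_{z\in\Sb}\Bigl\{\ip\theta z-\frac{(z-w)^\top Q_n(z-w)}{2s}\Bigr\},\qquad B=\E\nabla z(\theta),\qquad\bar z=\E z(\theta).
\]
The map $z$ is the gradient of a convex function, and $0\preceq B\preceq sQ_n^{-1}$. Integration by parts gives $\E\ip\theta{z(\theta)}=\ip B{Q_n}$ and $\tr B=\E\ip{Q_n^{-1}\theta}{z(\theta)}\le\sqrt d$.

Let $B_k=J_k^{-1/2}BJ_k^{-1/2}$, so that $B_k\preceq sI$. We claim that
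\begin{equation}\label{e:pair}
\ip{B_k}{\Hs N_k}/\E N_k(g)\lesssim1+b\,\E_kU_k(\bar z).
\end{equation}
Let $\Phi$ be the support function of $\{p\in(\Sb-c_k)^\circ:1-\ip p{\bar z-c_k}\le b\}$, and let $N'=\Phi\circ J_k^{1/2}$. Then $\nabla N'(g)=\nabla N_k(g)$ almost surely when $J_k^{-1/2}\nabla N_k(g)$ belongs to this set. Up to negligible errors, the complementary event $\mathsf E$ has probability at most $\E_kU_k(\bar z)$, and
\[
1-\E\ip{\nabla\Phi(J_k^{1/2}g)}{\bar z-c_k}\le b\,\E_kU_k(\bar z).
\]

In coordinates where $Q_n=I$, we have $J_k\succeq I$. Apply Lemma~\ref{l:mono} to $\phi(x)=\E\Phi(x+(J_k-I)^{1/2}g)$ and to the convex function with gradient $z(\cdot)-c_k$. Their gradients lie in $(\Sb-c_k)^\circ$ and $\Sb-c_k$, respectively. We obtain
\[
\ip{B_k}{\Hs N'}\le C\Lambda^2(1+b\,\E_kU_k(\bar z)).
\]
The remaining part satisfies
\[
\ip{B_k}{\Hs N_k-\Hs N'}\le\E\bigl[(N_k(B_kg)+N_k(-B_kg))\mathbf 1_{\mathsf E}\bigr]\le C\Lambda s\,\E N_k(g)\,(\P(\mathsf E)+1/b).
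\]
Here we used the tail bound for seminorms and $\E N_k(B_kg)\le s\E N_k(g)$. Since $s\le b$ and $\E N_k(g)\gtrsim1$, this proves \eqref{e:pair}.

Now combine Step 3, Proposition~\ref{p:zoom}a), \eqref{e:pair} and \eqref{e:slack}. Since $sd\le b^2$,
\begin{equation}\label{e:width}
\E\ip\theta{z(\theta)}\le4\ip B{\bar Q_n}\lesssim\sqrt d+\frac1b\sum_k\Bigl(1+b\,\E_kU_k(\bar z)+\frac{sd}{b^2}\Bigr)\lesssim d .
\end{equation}

\paragraph{Step 5: covering.}
Use coordinates where $Q_n=I$, and let $\rho=d^{2/3}$. By \eqref{e:width} and the definition of $z(\theta)$, the set $\Sb\cap\B(w,\rho)$ has width $\lesssim d+\rho^2/s=2d$, for every $w\in\Sb$. By convexity, $\Sb\cap\B(w,t)$ has width $\lesssim td^{1/3}$ for $t\ge\rho$. By Sudakov's inequality, it is covered by $\exp(\tO(d^{2/3}))$ balls of radius $t/2$ centred in $\Sb$. The diameter of $\Sb$ is at most $e^{C\Lambda}$, so $O(\Lambda)$ successive halvings give \eqref{e:cover}.\qed

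\subsection{Proof of Proposition~\ref{p:sampler}}\label{ss:sampler}

\paragraph{The lifted measure.}
Let $\hat\mu=Z^{-1}e^{-Gt}\mathbf 1_\Cb$ be a probability density. Its $x$-marginal is proportional to $(e^{-f_L}-e^{-4G})_+\mathbf 1_\Sb$. It is negligibly far from $\mu_{c,M,L}$, because
\[
\int_\Sb\min(e^{-f_L},e^{-4G})\le e^{-2G}(4\pi L^2)^{d/2},\qquad\int_\Sb e^{-f_L}\ge e^{-G-1}\operatorname{Vol}\B(0,1/2).
\]

Put $t'=t-|x|^2/(2GL^2)$, which lies in $[0,4]$. In the variables $(x,t')$, the density is proportional to $e^{-Gt'-|x|^2/(2L^2)}$ on a convex set. Multiplying it by $e^{-t'^2/(2L^2)}\in[e^{-8},1]$ makes it $L^{-2}$-strongly log-concave. The inverse change of variables is $C$-Lipschitz. The Bakry--\'Emery, Holley--Stroock and Otto--Villani theorems \cite{BGL} therefore give, for $T=CL$ and every law $\nu$,
\begin{equation}\label{e:T2}
W_2^2(\nu,\hat\mu)\le T^2\KL(\nu\mid\hat\mu).
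\end{equation}

Let $V=V_1+V_2$, and let $\mathsf n$ be the gauge of $\Cb$ about $o$. The three inequalities $f\le G$, $f_L\le Gt$ and $t\le4$ have slack at least $e^{-C\Lambda}$ at $o$. For the first, this follows by convexity from $f(x^\star)=1$ and $c+e^{-C\Lambda}(c-x^\star)\in\Sb$. Also $\K$ contains a ball of radius $e^{-C\Lambda}$ about $c$. By convexity,
\begin{equation}\label{e:wall}
V\ge\lambda^{-1}e^{-C\Lambda}(\mathsf n-1)_+^2.
\end{equation}
For small enough $\lambda$, it follows that $\int e^{-Gt-\sqrt\lambda V}\le2Z$. Define
\[
\F(\nu)=\int\nu\log\nu+G\int t\,d\nu+\log Z.
\]
This equals $\KL(\nu\mid\hat\mu)$ if $\nu$ is supported in $\Cb$. For every $\nu$,
\begin{equation}\label{e:lowF}
\F(\nu)+\sqrt\lambda\,\nu(V)\ge-1.
\end{equation}

\paragraph{Invariance.}
Let $\mathsf m=Z^{-1}e^{-Gt-V}\gamma(v)$, where $\gamma$ is the standard Gaussian density. Along a flight, the derivative of $\mathsf m$ is $-\ip v{\nabla V}\mathsf m$. The $i$th jump maps $\ip v{\nabla V_i}_+\mathsf m$ to $\ip v{\nabla V_i}_-\mathsf m$. Thus $\mathsf m$ is a stationary solution of the forward equation.

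Iterate the integral form of this equation over the number of jumps. The process started from $\mathsf m$ and killed at explosion then has density at most $\mathsf m$. Its expected number of jumps in bounded time is finite. Hence it does not explode, and $\mathsf m$ is invariant.

The initial law is at most $e^{CG}\hat\mu$. The failure probability of a run is shown below to be negligible, so a run conditioned on success increases this density ratio by a factor at most $2$. Thus all phase-space laws below are at most $e^{CG}\mathsf m$, and every run starts with $\F\le CG$. This domination justifies Dynkin's formula for our test functions.

\paragraph{Entropy contraction.}
Consider a run started from $\nu$. Let $(X,v)$ be its state at the exponential time, and let $\bar\nu$ be the law of $X$. Put $\mathcal E=\E\KL(\operatorname{Law}(v\mid X)\mid\gamma)$. Entropy relative to $\mathsf m$ does not increase, so
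\begin{equation}\label{e:dp}
\mathcal E+\F(\bar\nu)+\bar\nu(V)\le\F(\nu).
\end{equation}
With \eqref{e:lowF}, this gives $\mathcal E+\bar\nu(V)\le CG$. By \eqref{e:wall}, the failure probability $p$ is negligible. So is $W_2(\bar\nu,\nu_+)$, where $\nu_+$ is the law of the output given success.

Decompose $\bar\nu$ according to success, and apply \eqref{e:lowF} to the failed part. The decomposition changes $\F$ by the binary entropy of $p$, and the final homothety changes it by at most $C\delta G$. Hence $\F(\nu_+)\le\F(\bar\nu)$ up to a negligible error.

For a smooth Lipschitz vector field $w$, Dynkin's formula gives
\begin{equation}\label{e:dynkin}
\frac{\E\ip v{w(X)}}T=\E[v^\top\nabla w\,v]-G\,\E w_{d+1}-\sum_i\E\Bigl[\ip v{\nabla V_i}_+\bigl(\ip v{n_i}+\sqrt{\pi/2}\bigr)\ip{n_i}w\Bigr].
\end{equation}
Let $\mathcal T:\R^{d+1}\to\Cb$ be the Brenier map from $\bar\nu$ to $\hat\mu$ \cite{Vil}. Take $w=X-\mathcal T_\eta(X)$, where $\mathcal T_\eta$ is a mollification of $\mathcal T$. Since $V_i$ is convex and vanishes on $\Cb$, we have $\ip{n_i}w\ge0$. We may therefore drop the last sum. As $\eta\to0$, the positive semidefinite matrices $\nabla\mathcal T_\eta$ converge almost everywhere to the Alexandrov derivative $\nabla\mathcal T$. Fatou's lemma yields
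\[
T^{-1}\E\ip v{X-\mathcal T}\le\E[v^\top(I-\nabla\mathcal T)v]-G\,\E(t-\mathcal T_{d+1}).
\]

Apply the entropy variational inequality given $X$ to $v^\top(I-\nabla\mathcal T)v/2$. It bounds the first term on the right by $2\mathcal E-\E\log\det\nabla\mathcal T$. By the Monge--Amp\`ere equation $\bar\nu=\hat\mu(\mathcal T)\det\nabla\mathcal T$, the whole right side is at most $2\mathcal E-\F(\bar\nu)$. Also $\E|\E[v\mid X]|^2\le2\mathcal E$, so the left side is at least $-\mathcal E-W_2^2(\bar\nu,\hat\mu)/(2T^2)$.

Using \eqref{e:T2} and then \eqref{e:dp}, we obtain, up to negligible errors,
\[
\F(\nu_+)\le3\mathcal E+\tfrac12\F(\nu_+),\qquad\text{hence}\qquad\F(\nu_+)\le\tfrac67\F(\nu).
\]
After $\lceil C\Lambda\rceil$ runs, Pinsker's inequality gives the accuracy claim.

\paragraph{Cost.}
Take $w=X-o$ in \eqref{e:dynkin}, so that $\ip{n_i}w\ge1/2$. We have $\E|v|^2\le4\mathcal E+2(d+1)\le CG$, $\E|w|^2\le CL^2G$ and $\E|t|\le C$. The mean jump rate at the exponential time is therefore at most $CG$. The expected number of jumps in the run is $T$ times this rate, so it is at most $CGL$.

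It remains to simulate a flight. The second clock needs no queries. During a flight, $x$ is affine and $t$ is concave in time, so $V_1$ is convex in time. The rate $\rho(u)$ of the first clock is thus nondecreasing.

Start with $u=0$, and with $h$ equal to the remaining time $u_0$ of the run. If $h\rho(u+h)>1$, halve $h$. Otherwise simulate the clock on $[u,u+h]$ by thinning with the bound $\rho(u+h)$, and advance $u$ by $h$. Stop at the first jump or at $u_0$. This simulation is exact.

After a halving, $\rho\ge1/(2h)$ from the third interval onwards. Each value of $h$ thus costs $O(1)$ queries in expectation. There are at most $2+\log_2^+(u_0\rho(2u_0))$ values, and $u_0$ is exponential given the past. A flight starting with $|X|+|v|\le e^{C\Lambda}$ therefore costs $O(\Lambda)$ queries in expectation. Other flights contribute negligibly, by domination by $e^{CG}\mathsf m$ and the Gaussian tails of $\mathsf m$. The total is $\tO(dL)$.\qed

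\subsection{Proof of Proposition~\ref{p:enlarge}}\label{ss:enlarge}

The inserted weights sum to $O(\Lambda^3\sqrt n/s)$. By the choice of $s$ we have $\tau\le2$, so $(c,M)$ is always a frame. The cost is $\tO(nd+dL)=\tO(d^{5/3})$.

By coupling, we may treat the samples as exact. We may also analyse each enlargement with exact projections, since $X\mapsto(I+XX^\top)^{-1}$ is Lipschitz. In Steps 1--3 we use linear coordinates in which the current $M$ is $I$. Recall that $0\in\Sb$.

\paragraph{Step 1: one enlargement.}
For $x\in\Sb$, let $F(x)=\E z(g)$ and $\Pi(x)=\nabla F(x)$. Then $0\preceq\Pi\preceq I$ and $s\Pi=\E[z(g)g^\top]$. If $h\in\Sb-\Sb$, then $x\pm h\in2(\Sb-\Sb)$. The variational inequality for the projection gives
\begin{equation}\label{e:vi}
\E|z(g)-x|^2+|\ip h{x-F(x)}|\le a:=s\,\E\ip g{z(g)-x}.
\end{equation}

By \eqref{e:cover}, $2(\Sb-\Sb)$ is a union of at most $e^{2\kappa}$ sets $\mathsf T_i$, of diameter at most $4\kappa$ and width at most $4\kappa^{3/2}$. Choose $w_i\in\mathsf T_i$. Then
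\[
\ip g{z-x}\le\max_i\sup_{y\in\mathsf T_i}\ip g{y-w_i}+(|z-x|+4\kappa)\max_i\frac{\ip g{w_i-x}_+}{|w_i-x|}.
\]
Gaussian concentration and \eqref{e:vi} give $a\le Cs\kappa^{3/2}+Cs\sqrt{\kappa a}$. Since $s\ge\sqrt\kappa$, we get $a\le\mathcal A:=Cs^2\kappa$.

Let $u=(z(g)-z(g'))/s$ and $U=\E uu^\top$. Bessel's inequality and the Gaussian Poincar\'e inequality give $2\Pi^2\preceq U\preceq2I$. By concentration, $\E|u|^4\le C\kappa^2$, and $\E\ip ue^4\le C$ for unit vectors $e$. The updated matrix is $M'=I+\hat U$, where $\hat U$ averages $n$ copies of $uu^\top$. Thus $\E\hat U^2\preceq2U+(C\kappa/n)I$. The inequality $t/(1+t)\ge2t/3-t(1+t)/9$ now gives
\begin{equation}\label{e:gain}
\E[M'^{-1}]\preceq I-\tfrac23\Xi+\frac{C\kappa}nI,\qquad\Xi=\int\Pi^2\,d\mu,
\end{equation}
where the expectation includes the sample $x\sim\mu$.

\paragraph{Step 2: the covariance of $\mu$.}
Let $\bar x$ and $\Sigma$ be the mean and covariance of $\mu$. Suppose that $\tr\Sigma\ge4\mathcal A$. Since $|F(x)-x|^2\le\mathcal A$, the total variance of $F$ under $\mu$ is at least $\tr\Sigma/4$. Applying \eqref{e:kls} to each coordinate of $F$ gives $\ip\Sigma\Xi\ge\tr\Sigma/(C\Lambda)$.

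By \eqref{e:gain} and the choice of $n$, an enlargement reduces $\tr(\Sigma M^{-1})$ by a factor $1-1/(C\Lambda)$ in expectation. This quantity never increases and starts below $e^{C\Lambda}$. After the first half of the round, it is at most $4\mathcal A$ except with negligible probability.

\paragraph{Step 3: the second moment of $\pi_\Sb$.}
Let $\Delta=\int|x-c|_M^2\,d\pi_\Sb/(2L^2)$ for the frame at the start of the round, and let $j=\lceil1+\Delta\rceil$. By Jensen's inequality, the normalising constant in \eqref{e:mu} lies in $[e^{-\Delta},1]$. Hence
\[
\mu\le e^\Delta\pi_\Sb,\qquad\KL(\pi_\Sb\mid\mu)\le\Delta.
\]
Let $X\sim\pi_\Sb$, $S=\E(X-\bar x)(X-\bar x)^\top$ and $T=\tr S$. We claim that
\begin{equation}\label{e:claim}
\tr\Sigma\le4\mathcal A\quad\text{and}\quad T\ge C\Lambda^2\mathcal Aj\qquad\text{imply}\qquad\ip S\Xi\ge T/64.
\end{equation}

First we show that few directions carry most of $T$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}X$. The ball $\B(\bar x,\sqrt{8\mathcal A})$ has $\mu$-mass at least $1/2$, hence $\pi_\Sb$-mass at least $e^{-j}$. Project onto the top $i$ eigenvectors and apply Klartag's density bound. This gives
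\[
e^{-j}\le\bigl(C\Lambda\mathcal A/(i\lambda_i)\bigr)^{i/2}.
\]
Thus $\sum_{i>j}\lambda_i\le C\Lambda^2\mathcal A\le T/4$.

Let $Y=X+\sigma g$ with $\sigma^2=T/(4j)$, and let $h=\E[X\mid Y]-\bar x\in\Sb-\Sb$. Comparison with the best affine estimator gives
\[
\E|X-\E[X\mid Y]|^2\le\sum_i\min(\lambda_i,\sigma^2)\le T/2.
\]
Hence $\E|h|^2\ge T/2$. By Jensen's inequality and Borell's lemma, $\E hh^\top\preceq S$ and $\E|h|^4\le CT^2$. The mutual information of $X$ and $Y$ is at most $T/(2\sigma^2)=2j$. Therefore $\E\KL(\operatorname{Law}(X\mid Y)\mid\mu)\le3j$.

Given $Y$, couple $X_0\sim\mu$ and $X_1\sim\operatorname{Law}(X\mid Y)$ optimally for $W_2$. Put $v=X_1-X_0$ and $X_t=X_0+tv$. Then $\E[v\mid Y]=h$ and $\E|v|^2\le T+4\mathcal A\le2T$.

Entropy relative to a log-concave law is displacement convex \cite{Vil}, so $\E\KL(\operatorname{Law}(X_t\mid Y)\mid\mu)\le3jt$. By the inequalities of Pinsker and Cauchy--Schwarz,
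\[
\E|\Pi(X_t)h|^2\le\ip S\Xi+CT\sqrt{jt}.
\]
Apply \eqref{e:vi} at $X_0$ and $X_t$, and differentiate $F$ along the segment between them. This gives
\[
\frac{tT}2-2\mathcal A\le\E\ip h{F(X_t)-F(X_0)}\le t\sqrt{2T}\,\bigl(\ip S\Xi+CT\sqrt{jt}\bigr)^{1/2}.
\]
Take $t=c_0/j$ for a small universal constant $c_0$. The assumption on $T$ makes the left side at least $tT/4$. Thus $\ip S\Xi\ge T/32-CT\sqrt{c_0}$, which proves \eqref{e:claim}.

Repeat the argument of Step 2 with \eqref{e:claim}. After the second half of the round, $\E|X-\bar x|_M^2\le C\Lambda^2\mathcal Aj$, except with negligible probability.

\paragraph{Step 4: recentring.}
The last sample satisfies $|x-\bar x|_M^2\le C\Lambda^2\mathcal A$, except with negligible probability. After the last insertion, the old centre is within distance $s\sqrt n$ of $x$ in the new norm. The new centre lies on the segment between these two points. Since $s^2n\le C\Lambda\mathcal A$, the new frame satisfies
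\[
\E|X-c|_M^2\le C\Lambda^2\mathcal A(1+\Delta)\le L^2(1+\Delta).
\]
A round thus replaces $\Delta$ by at most $(1+\Delta)/2$. Initially $\Delta\le e^{C\Lambda}$, so $\Delta\le2$ at the end.\qed

\subsection{Proof of Theorem~\ref{t:main}}

Suppose that a frame satisfies $\int|x-c|_M^2\,d\pi_\Sb\le4L^2$, with $L\ge1$. Put $L'=C\Lambda L$. By Borell's lemma, $\pi_\Sb(|x-c|_M>L')$ is negligible. Draw $x$ from $\mu_{c,M,L'}$, and accept it with probability
\[
\min\bigl\{1,\ \exp\bigl(|x-c|_M^2/(2L'^2)-1/2\bigr)\bigr\}\ge e^{-1/2}.
\]
The density of an accepted point relative to $\pi_\Sb$ is constant on $\{|x-c|_M\le L'\}$ and smaller outside. By Lemma~\ref{l:level} and Proposition~\ref{p:sampler}, the output is negligibly far from $\pi$. This step costs $\tO(dL)$ queries in expectation.

Propositions~\ref{p:cover} and~\ref{p:enlarge} provide such a frame with $L\lesssim d^{2/3}$, at a cost of $\tO(d^{5/3})$ queries. Alternatively, use the ball of Lemma~\ref{l:level} as the frame. Then $L=(R/r)\max(1,\omega/d)$ is admissible, and the cost is $\tO((d+\omega)R/r)$.

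Choose the cheaper option, and let $\mathcal N$ be its cost bound. To control the cost on the exceptional events, stop after $10\mathcal N/\varepsilon$ queries and return $x^\star$. These events are negligible, so the expected cost is at most $2\mathcal N$. By Markov's inequality, the total variation error is at most $\varepsilon$.\qed

\end{document}
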